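# The Cost of Case Splits in the Positive Fragment of the Extended Theory of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djelloul, Dao and Frühwirth gave a solver for the first-order theory of finite and infinite trees with a finiteness predicate, assuming infinitely many non-constant function symbols. Zaiser and Ong removed this assumption by adding case splits. The theory is non-elementary even without their extension, so the known lower bounds do not show what the case splits cost. We determine this cost for positive, i.e. negation-free, sentences. For every fixed signature with finitely many sorts and at least two generators per sort, deciding them is complete for one of NP, PSPACE, NEXPTIME, AEXP(poly), 2-NEXPTIME and TOWER, and we characterize the signatures in each class. The original setting is NP-complete. Adding Booleans can make it NEXPTIME-complete, and adding Peano numerals can make it 2-NEXPTIME-complete. With infinitely many constants and one binary symbol, the finiteness predicate alone raises the complexity from NP to TOWER.

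## 1 Introduction

Constraints over trees underlie unification, pattern matching and reasoning about recursive data. Maher [9] and Comon and Lescanne [3] gave decision procedures for their first-order theory. Djelloul, Dao and Frühwirth [4] added a predicate $\operatorname{fin}$ for finiteness and solved the resulting *extended theory of trees*, provided that there are infinitely many non-constant generators. Their assumption admits the first declaration below and excludes the other three.

```
data term = c | f0(term, term) | f1(term, term) | ...
data bool = false | true
data nat  = zero | succ(nat)
data list = nil | cons(nat, list)
```

Zaiser and Ong [15] extended the solver to such sorts, in any combination. Their additional step splits a variable into finitely many cases. To explain the running time, they appeal to Vorobyov's theorem that the theory of trees is non-elementary [13]. That theorem already applies to `term`, where no split is needed. It leaves open whether the extension could be had at little extra cost.

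We study this question on formulae without negation. The sentence $\forall x{:}\mathit{bool}.\ x=\mathsf{false}\lor x=\mathsf{true}$ holds although neither disjunct holds for all $x$. Over `term`, a universal quantifier always distributes over a disjunction of positive formulae. The positive fragment therefore isolates the effect of case splits.

The closest earlier results are the following. Kozen [8] proved that validity of positive first-order sentences is NP-complete, and our NP case is the counterpart for trees with $\operatorname{fin}$. Ferrante and Rackoff [5], Vorobyov [13], and Colmerauer and Dao [2] obtained non-elementary lower bounds for pairing functions and trees, with negation available. Vorobyov and Voronkov [14] classified nonrecursive logic programs over one-sorted finite trees by signature. We know of no classification of the positive fragment for the signatures of [15].

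**Contributions.** We give such a classification for all signatures with finitely many sorts and, as in [15], at least two generators per sort (Theorem 3.3). Every lower bound is matched by an algorithm. Between NP and TOWER there are four further classes, determined by how much a case split can choose and by whether other sorts can store the choice. The lower bounds apply to every simplification procedure, since such a procedure decides sentences.

**Outline.** Section 2 fixes the setting. Section 3 introduces the properties of signatures that matter and states the classification. Section 4 gives the lower bounds and Section 5 the algorithm. Longer proofs are in the appendix. For a binary relation $R$, we write $R^m$ for its $m$-fold composition.

## 2 Trees

A *signature* has a finite set $S$ of sorts and countably many function symbols $\mathsf g:s_1\times\dots\times s_k\to s$. Such a symbol is a *generator* of $s$, and $F_s$ is the set of generators of $s$. We assume $|F_s|\ge2$ throughout. The signature is fixed, and the arity of a symbol can be computed from its name in polynomial time.

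A sort denotes all its finite and infinite well-sorted trees. A generator places a new root above its arguments, and $\operatorname{fin}(t)$ says that $t$ is finite. A formula is *positive* if it is built from equations and $\operatorname{fin}$-atoms by $\land,\lor,\exists,\forall$.

A tree is *rational* if it has finitely many distinct subtrees. A finite system of equations determines such a tree, so we may use rational trees as constants in positive formulae. Every generator is the root of a rational tree. If a sort has only finitely many infinite trees, then all of them are rational [15, Theorem 4.3].

AEXP(poly) is alternating exponential time with polynomially many alternations. Let $\operatorname{tower}(0)=1$ and $\operatorname{tower}(n+1)=2^{\operatorname{tower}(n)}$. TOWER consists of the problems decidable in time $\operatorname{tower}(e(n))$ for an elementary function $e$ [11]. Completeness refers to elementary reductions for TOWER and to polynomial-time reductions otherwise.

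## 3 Analyzing Signatures

Finitely generated sorts are not the only ones that permit a case split. If a sort has infinitely many constants and one binary generator $\mathsf{pair}$, then
$$\forall x.\ \operatorname{fin}(x)\lor\exists y,z.\ x=\mathsf{pair}(y,z)$$
is true. The first definition takes this into account.

**Definition 3.1.** Let $F_s^\infty$ be the set of generators of $s$ that are the root of some infinite tree. The sort $s$ is

- *finitely generated* if $F_s$ is finite, in which case we put $E_s=F_s$;
- *half-open* if $F_s$ is infinite and $F_s^\infty$ is finite and nonempty, in which case we put $E_s=F_s^\infty$;
- *open* otherwise.

Sorts of the first two kinds are *splittable*. The *cases* of a splittable sort $s$ are the formulae $\exists\bar z.\ x=\mathsf g(\bar z)$ for $\mathsf g\in E_s$, together with $\operatorname{fin}(x)$ if $s$ is half-open.

A splittable sort has at least two cases, and each of its trees satisfies at least one. Moreover, each case holds of some tree that satisfies no other case. For a half-open sort, take an infinite tree with the given root, or a tree with root outside $E_s$.

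**Definition 3.2.** The *dependency graph* $\Gamma$ has vertex set $S$ and an edge $(\mathsf g,i)$ from $s$ to $s_i$ for each generator $\mathsf g:s_1\times\dots\times s_k\to s$ and each $i$. The *split graph* $\Delta$ keeps only the splittable sorts and the edges between them with $\mathsf g\in E_s$. *Component* means strongly connected component, and an edge is *internal* if it stays within one.

1. A component of $\Gamma$ or $\Delta$ is a *fork* of that graph if one of its sorts has two outgoing edges in that graph such that the first is internal, and the second is internal or has the same generator as the first.
2. A component of $\Gamma$ is *branching* if it has two internal edges with the same generator. A sort is *inner* if it lies in a branching component or is reachable from one in $\Gamma$. Otherwise it is *outer*.
3. A component that has an internal edge and is not a fork is a simple cycle. A tree of one of its sorts *leaves* the cycle if, descending along the cycle's argument positions, we meet a generator other than the prescribed one. Such a component of $\Delta$ is a *counter* if all its sorts are finitely generated or some infinite tree leaves it.

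The sorts of a component are either all inner or all outer, and we use the same words for the component.

**Theorem 3.3.** *Fix a signature with finitely many sorts and at least two generators per sort. Deciding the truth of positive sentences is complete for the class in the first row whose condition holds.*

| Row | Condition | Class |
|---|---|---|
| 1 | $\Delta$ has an inner fork | TOWER |
| 2 | there is an inner counter, or $\Delta$ has a fork and $\Gamma$ has a branching component | 2-NEXPTIME |
| 3 | $\Delta$ has a fork | AEXP(poly) |
| 4 | some sort is splittable and $\Gamma$ has a fork | NEXPTIME |
| 5 | some sort is splittable | PSPACE |
| 6 | every sort is open | NP |

*The same holds for positive sentences without $\operatorname{fin}$, provided that half-open sorts are counted as open.*

This follows from Theorems 4.4 and 5.6.

**Example 3.4.** Take the declarations of the introduction. The sort `term` is open and branching, `nat` is a counter, and `list` is a fork of $\Delta$.

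| Signature | Class |
|---|---|
| `term` | NP |
| `bool`, `nat` | PSPACE |
| `term`, `bool`, with or without `nat` | NEXPTIME |
| `nat`, `list` | AEXP(poly) |
| `term`, `nat`, and a generator $\mathit{nat}\to\mathit{term}$ | 2-NEXPTIME |
| `term`, `nat`, `list` | 2-NEXPTIME |
| `term`, `nat`, `list`, and a generator $\mathit{list}\to\mathit{term}$ | TOWER |

**Example 3.5.** The sort with infinitely many constants and one generator $\mathsf{pair}$ is half-open and forms an inner fork of $\Delta$. Its positive theory is thus TOWER-complete with $\operatorname{fin}$, and NP-complete without it.

## 4 Lower Bounds from Case Splits

A single splittable sort lets us carry out the doubling construction of Stockmeyer and Meyer [12] without negation.

**Lemma 4.1.** *Suppose that some sort is splittable, and let $0,1$ be distinct rational trees of that sort. Positive formulae can quantify over $\{0,1\}$ and can express $\psi(\bar t_0)\land\psi(\bar t_1)$ with one occurrence of $\psi$. For a positive formula $R(\bar x,\bar y)$, a positive definition of $R^{2^n}$ can be constructed in time polynomial in $n$.*

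*Proof.* Let $T_0$ be one case of the sort and $T_1$ the disjunction of the others. Every tree satisfies $T_0$ or $T_1$, and each of the two can hold without the other. Hence
$$\forall p\,\exists b.\ \big((T_0(p)\land b=0)\lor(T_1(p)\land b=1)\big)\land\chi(b)$$
expresses $\forall b\in\{0,1\}.\ \chi(b)$. The existential version is immediate. The conjunction becomes
$$\forall b\in\{0,1\}\ \exists\bar x.\ \big((b=0\land\bar x=\bar t_0)\lor(b=1\land\bar x=\bar t_1)\big)\land\psi(\bar x).$$
Apply this $n$ times to $R^{2m}(\bar x,\bar y)\leftrightarrow\exists\bar z.\ R^m(\bar x,\bar z)\land R^m(\bar z,\bar y)$. ∎

Forks let a variable represent a bit string, and counters let it represent a number. Without implication we cannot restrict a universal variable to well-formed codes, so parts (b) and (c) below must give a meaning to every tree.

**Lemma 4.2.**

*(a) If $\Gamma$ has a fork, there are a sort $s$ and terms $K_0[x],K_1[x]$ defining injections $s\to s$ with disjoint ranges.*

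*(b) Every fork of $\Delta$ contains a sort with positive formulae $B_0,B_1$ as follows. Every tree $p$ satisfies $B_b(p,p')$ for some $b,p'$. There are trees $p_\sigma$ for $\sigma\in\{0,1\}^\omega$ such that $B_b(p_{a\sigma},p')$ holds exactly when $b=a$ and $p'=p_\sigma$.*

*(c) Every counter contains a sort with positive formulae $\mathrm{Stop},\mathrm{Next}$ as follows. $\mathrm{Next}$ is a partial function, and $\mathrm{Stop}$ holds wherever it is undefined. There are trees $p_0,p_1,\dots$ such that $\mathrm{Next}$ is undefined at $p_0$, maps $p_{j+1}$ to $p_j$, and $\mathrm{Stop}(p_{j+1})$ fails.*

*Proof idea.* Follow a cycle of the graph down the tree. In $\Delta$, the ways of deviating from the cycle are covered by finitely many cases. The construction is in Appendix A.

**Theorem 4.3.** *Let $u$ be a sort in a branching component and $R(x,y)$ a positive formula on $u$. In time polynomial in $n$, one can construct a positive definition of $R^m$*

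*(a) for some $m\ge2^{2^n}$, if a counter is reachable from $u$ in $\Gamma$ or if $\Delta$ has a fork;*

*(b) for $m=\operatorname{tower}(n)$, if a fork of $\Delta$ is reachable from $u$ in $\Gamma$.*

*Proof idea.* An existential variable holds intermediate points of an $R$-path, and a universal variable selects the segment to be checked. In $m$ steps, a counter selects one of $m+1$ segments and a fork selects one of $2^m$. If $u$ can store the universal variable, the selection process is itself a relation on $u$, and the construction can be applied to it again. Storing long paths in trees is also the idea behind the lower bounds in [2, 5]. Appendix A gives the formulae.

**Theorem 4.4.** *The condition in each row of Theorem 3.3 implies hardness for the class in that row. The reductions use $\operatorname{fin}$ only in the cases of half-open sorts.*

*Proof idea.* For rows 1 and 2, iterate the step relation of a Turing machine. For the other rows, encode Boolean formulae with quantifiers over truth values and truth tables. See Appendix A.

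## 5 Decision Procedure for Positive Formulae

The procedure describes the solutions of a positive formula by finitely many tuples of trees with holes. These play the role of the existentially quantified solved basic formulae of [4, 15].

**Definition 5.1.** A *scheme* is a tree whose leaves may be sorted variables, called *holes*. A hole is *marked* or *unmarked*. Marked holes exist only for sorts with finite trees, and unmarked holes only for sorts with infinite trees. A scheme is *finitary* if it is finite and all its holes are marked. A *substitution* maps holes to schemes of the same sort, and marked holes to finitary schemes.

A *frame* on a set $Y$ of variables assigns a scheme to each variable. Valuations are the frames without holes. For frames or schemes, $G\sqsubseteq H$ means that $G=H\theta$ for some substitution $\theta$, and we then call $G$ an *instance* of $H$. The *size* of a frame is its number of distinct subtrees. We write $G\oplus\sigma$ for the extension of $G$ by $x\mapsto\sigma$, with the holes of $\sigma$ renamed apart.

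We use unification of rational trees [7] in the following form. If frames $G_1,\dots,G_m$ of finite size on $Y$ have a common instance, they have a *meet* $M=G_1\theta_1=\dots=G_m\theta_m$, whose instances are exactly their common instances. Unification only merges nodes, so every subtree of $M$ is $\rho\theta_k$ for some $k$ and some subtree $\rho$ of $G_k$. Marks are handled by propagating them downwards, as for $\operatorname{fin}$ in [15, Theorem 5.2]. Likewise, the solutions of a satisfiable atom are the valuations below one frame of linear size.

Next we specify how far a universal variable has to be split. Let $C_1,\dots,C_r$ be the outer components of $\Gamma$ in topological order, and let $C_{r+1}$ be the set of inner sorts. We call these sets *blocks*. No edge leads to an earlier block. Let $|G|_j$ count the distinct subtrees of $G$ with sort in $C_j$. A *budget* is a vector $d\in\mathbb N^{r+1}$, and $G$ *fits* $d$ if $|G|_j\le d_j$ for all $j$.

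**Definition 5.2.** For $s\in C_j$, the finite set $\operatorname{Pat}(s,d)$ of *patterns* is defined recursively.

1. If $s$ is open, the only pattern is a hole, unmarked if $s$ has infinite trees.
2. If $s$ is splittable and $d_j>0$, let $d'$ be $d$ with $d_j$ decreased by one. The patterns are the schemes $\mathsf g(\pi_1,\dots,\pi_k)$, where $\mathsf g\in E_s$ and the $\pi_i\in\operatorname{Pat}(s_i,d')$ have disjoint holes. If $s$ is half-open, we discard the finitary ones and add a marked hole.
3. If $s$ is splittable and $d_j=0$, there are two possibilities. If $s$ has infinitely many infinite trees, the only pattern is an unmarked hole. Otherwise each infinite tree is a pattern. We then add each finite tree if there are finitely many, and a marked hole if there are infinitely many.

Clause 3 follows the instantiation rules of [15]. By induction, every tree of sort $s$ is an instance of a pattern.

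**Example 5.3.** With budget 2, the patterns of `nat` are $\mathsf{zero}$, $\mathsf{succ}(\mathsf{zero})$, the infinite tree $\mathsf{succ}(\mathsf{succ}(\cdots))$, and $\mathsf{succ}(\mathsf{succ}(h))$ with $h$ marked.

**Theorem 5.4.** *Let $D$ be a finite set of frames on $Y\cup\{x\}$ that fit $d$, where $x$ has sort $s$. Let $\beta$ be a valuation of $Y$ such that, for every tree $t$ of sort $s$, some $G\in D$ satisfies $\beta\oplus t\sqsubseteq G$. Then, for every $\pi\in\operatorname{Pat}(s,d)$, a single $G\in D$ satisfies $\beta\oplus\pi\sqsubseteq G$.*

*Proof idea.* Let each hole of $\pi$ range over a suitable infinite set. A frame that covers only part of $\pi$ determines one hole from the others, and finitely many such frames cannot cover everything. This is a form of the independence of inequations [1]. The proof is in Appendix B.

Suppose that $G(x)\theta=\pi$, where $\theta$ acts only on the holes of $G(x)$. Suppose also that $\theta$ maps every hole shared by $G(x)$ and $G|_Y$ to a tree without holes. Then we define $G/\pi=(G|_Y)\theta$, and otherwise we leave $G/\pi$ undefined. Note that $(G/\pi)\oplus\pi\sqsubseteq G$.

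Let $\phi$ be a positive formula of length $n$, with bound variables renamed apart. To each subformula $\psi$ we assign a finite set $D(\psi)$ of frames on the set $Y$ of variables in scope.

- For an atom, $D(\psi)$ consists of its frame, or is empty if the atom is unsatisfiable.
- $D(\psi_1\lor\psi_2)=D(\psi_1)\cup D(\psi_2)$.
- $D(\psi_1\land\psi_2)$ consists of the existing meets of a frame in $D(\psi_1)$ with a frame in $D(\psi_2)$.
- $D(\exists x.\chi)=\{G|_Y: G\in D(\chi)\}$.
- For $\forall x{:}s.\ \chi$, choose a budget $d$ that all of $D(\chi)$ fits. Take the existing meets of the families $(G_\pi/\pi)_{\pi\in\operatorname{Pat}(s,d)}$ with $G_\pi\in D(\chi)$ and all quotients defined.

Let $N$ bound the sizes of these frames and patterns. Algorithm 1 follows the construction without building the sets for compound formulae. Its guesses use only generators that occur in $\phi$ or in patterns.

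**Algorithm 1.** An alternating decision procedure.

```
function CHECK(G, ψ)
  if ψ is an atom:   accept iff G ⊑ H for some H ∈ D(ψ)
  if ψ is ψ1 ∨ ψ2:   guess i; CHECK(G, ψi)
  if ψ is ψ1 ∧ ψ2:   for both i: CHECK(G, ψi)
  if ψ is ∃x. χ:     guess a frame H of size at most N;
                     reject unless G ⊑ H|Y; CHECK(H, χ)
  if ψ is ∀x:s. χ:   for all π ∈ Pat(s, d): CHECK(G ⊕ π, χ)
```

**Theorem 5.5.** *A valuation satisfies $\psi$ if and only if it is an instance of a frame in $D(\psi)$. Started on the empty frame, Algorithm 1 accepts a positive sentence if and only if it is true.*

*Proof idea.* Both claims follow by induction, with Theorem 5.4 handling universal quantifiers. See Appendix B.

**Time complexity.** The same algorithm attains all six upper bounds.

**Theorem 5.6.** *With suitable budgets, Algorithm 1 places the problem in the class given by Theorem 3.3, with or without $\operatorname{fin}$.*

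*Proof idea.* Within an outer block a frame consists of chains, and this keeps its size exponential however many frames are unified. The inner part is multiplied, at each universal quantifier, by roughly the number of patterns. That number is governed by the counters and forks. Appendix B carries out the count.

## 6 Conclusion

On positive sentences, the case splits of [15] have an inherent cost, and Theorem 3.3 determines it for every signature with finitely many sorts and at least two generators per sort. The cost depends on how the sorts are connected: a single generator that embeds numerals into terms can add an exponential. We have not treated sorts with one generator, or the variant in which the signature is part of the input.

## A Omitted proofs from Section 4

A walk in $\Gamma$ from $s$ to $s'$ yields a term of sort $s$ with one occurrence of a variable of sort $s'$: nest the generators of the walk and fill their other arguments with rational constants. Such a term defines an injection.

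### Proof of Lemma 4.2

*(a)* Let $(\mathsf g,i)$ and $(\mathsf g',i')$ witness the fork, the first being internal. If $\mathsf g=\mathsf g'$, extend the first edge to a closed walk, and form two terms with different constants in argument $i'$ of the root. Otherwise both edges are internal. Extend each to a closed walk, which gives two terms with different roots.

For the other two parts, let $\omega$ be a closed walk in $\Delta$. We define two positive formulae.

- $\mathrm{Next}_\omega(p,p')$ says that $p$ carries the generators of $\omega$ along the path of $\omega$, and that $p'$ is the subtree at its end. We then say that $p$ *follows* $\omega$.
- $\mathrm{Stop}_\omega(p)$ says that $p$ follows a proper, possibly empty, prefix of $\omega$, and that the subtree reached satisfies a case other than that of the next generator of $\omega$.

Since the cases are exhaustive, a tree that does not follow $\omega$ satisfies $\mathrm{Stop}_\omega$. An infinite tree, or a tree of a finitely generated sort, satisfies only the case of its root. This gives:

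> (∗) If $\mathrm{Next}_\omega(p,p')$ holds, and either $p'$ is infinite or all sorts on $\omega$ are finitely generated, then $\mathrm{Stop}_\omega(p)$ fails.

*(b)* Take witnessing edges as in (a), now in $\Delta$.

Suppose $\mathsf g=\mathsf g'$, and extend $(\mathsf g,i)$ to a closed walk $\omega$. Argument $i'$ has a splittable sort, with formulae $T_0,T_1$ as in Lemma 4.1. Let $B_b(p,p')$ say that $\mathrm{Next}_\omega(p,p')$ holds and child $i'$ of $p$ satisfies $T_b$. Add the disjunct $\mathrm{Stop}_\omega(p)\land p'=p$ to $B_0$. Let $p_\sigma$ follow $\omega$ forever, with child $i'$ in round $k$ a fixed tree satisfying only $T_{\sigma_k}$, and with fixed constants elsewhere.

Suppose $\mathsf g\ne\mathsf g'$, and extend the two edges to closed walks $\omega_0,\omega_1$. Put $B_b=\mathrm{Next}_{\omega_b}$, and add the disjunct $\mathrm{Stop}_{\omega_0}(p)\land\mathrm{Stop}_{\omega_1}(p)\land p'=p$ to $B_0$. Let $p_\sigma$ follow $\omega_{\sigma_0}\omega_{\sigma_1}\cdots$, with fixed constants elsewhere.

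In both constructions the added disjunct covers every tree that follows none of the walks. By (∗), it fails at each $p_\sigma$.

*(c)* Let $\omega$ run twice around the cycle, so that it has length at least two. We choose its starting sort together with a tree $p_0$ that does not follow it.

If all sorts of the cycle are finitely generated, take any tree whose root differs from the prescribed one. Otherwise take an infinite tree that leaves the cycle. On the path from its root to the first deviating node, inclusive, let $t$ be the last infinite subtree. If $t$ sits at the deviating node, put $p_0=t$. If not, $t$ has an infinite child off the path. Obtain $p_0$ by replacing the child on the path with a tree whose root deviates. Either way $p_0$ is infinite.

Put $p_{j+1}=K[p_j]$, where $K$ is a term for $\omega$. By (∗), the formulae $\mathrm{Stop}_\omega$ and $\mathrm{Next}_\omega$ have the required properties. ∎

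### Proof of Theorem 4.3

Take a walk from $u$ to a generator with two internal edges, and continue both edges back to $u$. This gives an injective pairing term $\langle x,y\rangle$ on $u$. In particular, $u$ has infinitely many rational trees. Every sort reachable from $u$ injects into $u$ by a term. A positive relation on tuples of such sorts can therefore be coded as a positive relation on $u$, and the coding commutes with composition.

*A reachable counter.* Using Lemma 4.2(c), define $\mathrm{Tail}(L,L')$ as $\exists a.\ L=\langle a,L'\rangle$, and define $W((L,p),(L',p'))$ as
$$(\mathrm{Stop}(p)\land L'=L\land p'=p)\ \lor\ (\mathrm{Next}(p,p')\land\mathrm{Tail}(L,L')).$$
Let $R_1,R_2,R_3$ be $R$, $\mathrm{Tail}$ and the coded $W$. Choose distinct constants $c_1,c_2,c_3$, and let $U$ consist of the pairs $(\langle c_i,a\rangle,\langle c_i,b\rangle)$ with $R_i(a,b)$. Each $R_i^m$ is then expressed by one occurrence of $U^m$.

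We claim that $U^{m(m+1)}(x,y)$ is equivalent to
$$\begin{aligned}\exists L,z,e,e'\ \forall p\ \exists a,b,e'',p'.\quad &L=\langle x,e\rangle\ \land\ \mathrm{Tail}^m(L,\langle z,\langle y,e'\rangle\rangle)\\ &\land\ W^m\big((L,p),(\langle a,\langle b,e''\rangle\rangle,p')\big)\ \land\ U^m(a,b).\end{aligned}\tag{1}$$
The first line says that $L$, read as a list, begins with entries $x_0=x,x_1,\dots,x_{m+1}=y$. For such an $L$ and any $p$, there is a $W$-run of $m$ steps, and it removes some number $j\le m$ of entries. So (1) holds if $U^m(x_j,x_{j+1})$ holds for all $j\le m$. Conversely, for $p=p_j$ with $j\le m$, the only such run removes exactly $j$ entries. So (1) forces $U^m(x_j,x_{j+1})$ for every $j\le m$. This proves the claim.

Two applications of Lemma 4.1 merge the three occurrences of $U^m$ in (1) into one. Each round thus adds a constant number of symbols and variables. Starting from $m=1$, we reach $m\ge2^{2^n}$ after $n+1$ rounds.

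*A fork.* Using Lemma 4.2(b), define $V((a,b,T,p),(a',b',T',p'))$ as
$$\begin{aligned}\exists c,L_0,L_1.\ T=\langle c,\langle L_0,L_1\rangle\rangle\land\big[&(B_0(p,p')\land(a',b',T')=(a,c,L_0))\\ \lor\ &(B_1(p,p')\land(a',b',T')=(c,b,L_1))\big].\end{aligned}$$
Then $R^{2^m}(x,y)$ is equivalent to
$$\exists T\,\forall p\,\exists a,b,T',p'.\ V^m\big((x,y,T,p),(a,b,T',p')\big)\land R(a,b).\tag{2}$$
Indeed, given an $R$-path of length $2^m$, let $T$ be the binary tree of its successive midpoints. Every $p$ admits a run of $m$ steps, which ends at two consecutive points of the path.

Conversely, the trees $p_\sigma$ force runs along all $2^m$ branches of $T$. Hence $T$ is a complete binary tree to depth $m$. List its $2^m-1$ labels in in-order between $x$ and $y$. Each consecutive pair is the end of one of the forced runs, and so satisfies $R$.

Lemma 4.1 defines $V^{2^n}$ whether or not the fork is reachable from $u$. Now (2) gives $R^{2^{2^n}}$, which completes (a).

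If the fork is reachable from $u$, we can code $V$ on $u$ and use it in place of $R$ in (2). This defines $V^{2^m}$ with one occurrence of $V^m$. Iterating from $m=1$, and using $R$ in the last round, proves (b). ∎

### Proof of Theorem 4.4

*Rows 1 and 2.* Choose $u$ so that Theorem 4.3 applies. Fix a nondeterministic Turing machine for a problem in the class, and let its accepting configurations loop. Code states and tape symbols by distinct constants of sort $u$. Code a configuration by a state and two lists, with a further constant marking their ends.

The step relation $R$ is a finite disjunction of existentially quantified conjunctions of equations. Acceptance is also positive, and the initial configuration $t$ is a term of linear size. If $m$ is at least the running time, the machine accepts exactly when $\exists y.\ R^m(t,y)\land\mathrm{Accept}(y)$ holds. Theorem 4.3 supplies this sentence, in polynomial time for row 2 and in elementary time for row 1.

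*Rows 3 to 6.* Consider sentences $Q_1f_1\dots Q_lf_l\ Q'_1b_1\dots Q'_kb_k.\ \vartheta$, where the $f_i$ range over Boolean functions and the $b_i$ over truth values. The matrix $\vartheta$ is in negation normal form, with atoms $b_i$ and $f_i(\bar b)$. Their truth problem is

- AEXP(poly)-hard in general [6];
- NEXPTIME-hard if all $f_i$ are existential [10];
- PSPACE-hard if $l=0$ [12];
- NP-hard if $l=0$ and all $b_i$ are existential.

Represent truth values by two constants $0,1$, and the literals $b_i,\lnot b_i$ by $b_i=1$, $b_i=0$. Existential quantification over $\{0,1\}$ is always available. Universal quantification is available in rows 3 to 5 by Lemma 4.1. This settles rows 5 and 6.

Represent a function $f$ by a tree variable $X$ with the same quantifier. For existential $f$, let $A_c(x,x')$ be $x=K_c[x']$, from Lemma 4.2(a). For universal $f$, let $A_c=B_c$, from Lemma 4.2(b). A fork of $\Delta$ lies within a fork of $\Gamma$, so row 3 provides both.

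Put $A=A_0\lor A_1$. Translate the literal stating $f(b_0,\dots,b_{q-1})=c$ by
$$\exists x_0\dots x_{q+1}.\ x_0=X\land A_c(x_q,x_{q+1})\land\bigwedge_{j<q}\Big((b_j=0\land x_{j+1}=x_j)\lor(b_j=1\land A^{2^j}(x_j,x_{j+1}))\Big).$$
This has polynomial size by Lemma 4.1.

Let $\Lambda(X)$ be the set of pairs $(\bar b,c)$ for which it holds. The graph of every Boolean function equals $\Lambda(X)$ for some $X$, namely one that spells its truth table. For existential $f$, every $\Lambda(X)$ is contained in the graph of a function, because reading is deterministic. For universal $f$, every $\Lambda(X)$ contains the graph of a function, because reading can always continue. The translated formula is monotone in $\Lambda(X)$. Hence quantifying over $X$ has the same effect as quantifying over $f$.

In all these reductions, $\operatorname{fin}$ enters only through the cases of half-open sorts. ∎

## B Omitted proofs from Section 5

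### Proof of Theorem 5.4

Fix $\pi$. For each of its holes $h$, choose an infinite set $V_h$ of trees such that

1. the members are finite if $h$ is marked, and infinite if $h$ is unmarked;
2. the members have pairwise different roots if $h$ comes from clause 1 or 2 of Definition 5.2.

For clauses 1 and 2 such sets exist by the definitions of open and half-open sorts. Clause 3 creates a hole only when such a set exists.

For $v\in\prod_hV_h$, write $\pi[v]$ for the resulting tree. Call a subset of this product *thin* if it is empty, or if there is a hole $h$ such that no two of its members differ only at $h$. The product is not a union of $k$ thin sets: after shrinking each $V_h$ to $k+1$ elements, each thin set has density at most $1/(k+1)$.

By hypothesis, there is therefore a $G\in D$ for which
$$Z=\{v:\ \beta\oplus\pi[v]\sqsubseteq G\}$$
is not thin. In particular $\beta\sqsubseteq G|_Y$. Obtain $\tau$ from $G(x)$ by giving the holes shared with $G|_Y$ the values that $\beta$ forces. For every scheme $\sigma$, we have $\beta\oplus\sigma\sqsubseteq G$ exactly when $\sigma\sqsubseteq\tau$. It remains to show $\pi\sqsubseteq\tau$.

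*Constructing the substitution.* For a hole $z$ of $\tau$, let $q_z$ be a shortest position of $z$ in $G(x)$. The subtrees of $G(x)$ along $q_z$ are pairwise distinct. So a prefix of $q_z$ with sort in $C_j$ has fewer than $d_j$ proper ancestors with sort in $C_j$, and clause 3 is not applied there.

We show that $q_z$ is a position of $\pi$ by descending from the root. Let $q$ be a proper prefix of $q_z$, and suppose that $\pi$ and $\tau$ agree above $q$. The label of $\tau$ at $q$ is a generator. If $\pi$ had a hole $h$ there, the root of $v_h$ would be constant on $Z$. By condition 2, $v_h$ itself would be constant, making $Z$ thin. So $\pi$ has a generator at $q$, and it agrees with $\tau$ because $Z\ne\emptyset$.

Let $\theta(z)$ be the subtree of $\pi$ at $q_z$. For $v\in Z$, the substitution matching $\tau$ to $\pi[v]$ must send $z$ to $\theta(z)[v]$. Consequently
$$\pi[v]=(\tau\theta)[v]\qquad\text{for all }v\in Z.$$
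If $z$ is marked, then $\theta(z)[v]$ is finite, so $\theta(z)$ is finitary by condition 1. Thus $\theta$ is a substitution.

*Showing that $\pi=\tau\theta$.* Otherwise, take a shortest position where their labels differ. The labels are not both generators, since $Z\ne\emptyset$. So one side has a hole $h$ there, the other has a scheme $\sigma\ne h$, and $v_h=\sigma[v]$ holds on $Z$.

This equation determines $v_h$ from the other coordinates. That is clear if $\sigma$ is another hole. If the root of $\sigma$ is a generator, two solutions that agree on their first $k$ levels also agree on their first $k+1$ levels, so they are equal. Hence $Z$ is thin, a contradiction. ∎

### Proof of Theorem 5.5

The first claim is proved by induction. Atoms, conjunctions and disjunctions are immediate. For $\exists$, any valuation below $G|_Y$ extends to one below $G$, since every hole has an admissible value.

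Suppose that $\beta$ satisfies $\forall x.\chi$. For each pattern $\pi$, Theorem 5.4 gives $G_\pi\in D(\chi)$ with $\beta\oplus\pi\sqsubseteq G_\pi$. As $\beta$ has no holes, $G_\pi/\pi$ is defined and has $\beta$ as an instance. So these quotients have a meet, and $\beta$ lies below it.

Conversely, let $\beta$ lie below such a meet. Every tree $t$ is an instance of some pattern $\pi$, and then $\beta\oplus t\sqsubseteq(G_\pi/\pi)\oplus\pi\sqsubseteq G_\pi$. Hence $\beta\oplus t$ satisfies $\chi$.

For the algorithm, we prove two statements by induction on $\psi$.

- *If CHECK$(G,\psi)$ accepts, every valuation below $G$ satisfies $\psi$.* For $\exists$, extend the valuation to one below $H$. For $\forall$, use that every tree is an instance of a pattern. The other cases are immediate.
- *If $G$ is an instance of a frame in $D(\psi)$, then CHECK$(G,\psi)$ accepts.* Atoms and disjunctions are immediate. For $\land$, a meet is an instance of both its arguments. For $\exists$, guess the frame in $D(\chi)$ that was restricted. For $\forall$, we have $G\oplus\pi\sqsubseteq(G_\pi/\pi)\oplus\pi\sqsubseteq G_\pi$.

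Applied to the empty frame, these give the second claim. ∎

### Proof of Theorem 5.6

We first count patterns and then bound the budgets.

**Lemma B.1.** *Suppose that $s$ is open, or that no fork of $\Delta$ is reachable from $s$ in $\Delta$. Let $m\ge2$ bound all entries of $d$, and let $m'\ge2$ bound the entries of the blocks that contain a counter. Then $\operatorname{Pat}(s,d)$ has $(m')^{O(1)}$ members, each of size $O(m)$.*

*Proof.* Open sorts are trivial. For the others, use induction on the components of $\Delta$ in reverse topological order. If the component of $s$ has no internal edge, a pattern consists of one of boundedly many choices and boundedly many patterns of sorts already treated.

Otherwise the component is a cycle. Since it is not a fork, all side arguments of its generators are open. A pattern follows the cycle for $k$ steps, where $k$ is at most the budget of its block. It then ends by clause 3, by a marked hole from clause 2, or by another generator whose argument sorts are already treated. Its size is thus $O(m)$. For a counter, $k$ takes at most $m'+1$ values, which gives the count.

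If the cycle is not a counter, it contains a half-open sort and no infinite tree leaves it. Consider a pattern with one of the last two endings. It has an instance that leaves the cycle and gives every unmarked hole an infinite value. This instance must be finite, so the pattern and all its subpatterns are finitary. By the discarding rule of clause 2, none of the $k$ steps starts at a half-open sort, so $k<|S|$. The first ending occurs for only one value of $k$. Hence $k$ takes boundedly many values. ∎

**Lemma B.2.** *Let $P$ bound the number of patterns at any universal quantifier. Depending on the first applicable row of Theorem 3.3, the budgets can be chosen to give the following bounds.*

| Row | Bounds |
|---|---|
| 6 | $N=O(n^2)$ and $P=1$ |
| 4, 5 | $N,P\le2^{\operatorname{poly}(n)}$ |
| 3 | $N\le2^{\operatorname{poly}(n)}$ |
| 2 | $N,P\le2^{2^{\operatorname{poly}(n)}}$ |
| 1 | $N,P\le\operatorname{tower}(O(n))$ |

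*Proof.* In row 6 every pattern is a hole, so every defined quotient is a restriction. Sizes are $O(n)$ at atoms, at most add at conjunctions, and do not grow elsewhere.

For the other rows, we choose budgets $d^0\le\dots\le d^n$ such that the frames of subformulae of height at most $i$ fit $d^i$. A universal quantifier whose body has height $i$ uses $d^i$. The entries of $d^0$ are $O(n)$. Unions and restrictions do not increase sizes, and $|G/\pi|_j\le|G|_j+|\pi|_j$. It remains to bound patterns and meets.

*Outer blocks.* Let $j\le r$, and let $a=O(n)$ bound the number of variables and the arities of the generators used. Call a subtree with sort in $C_j$ an *entry* if it is the value of a variable, or a child of a subtree with sort in an earlier block. Since $C_j$ is not branching, a subtree with sort in $C_j$ has at most one child with sort in $C_j$. If every such subtree lies fewer than $\ell$ steps below an entry, it follows that
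$$|G|_j\le\ell\cdot a\cdot\Big(1+\sum_{l<j}|G|_l\Big).\tag{3}$$

For a pattern we can take $\ell=d^i_j+O(1)$, because clause 3 uses only finitely many fixed rational trees. The same recurrence bounds the number of positions in $C_j$ at which Definition 5.2 is applied.

For a meet $M$ of any number of frames $G_k$, we can take $\ell=\max_k|G_k|_j$. Indeed, each subtree of $M$ with sort in $C_j$ is the image of a subtree of some $G_k$. That subtree lies fewer than $|G_k|_j$ steps below an entry of $G_k$, and the image of an entry is an entry.

Now use induction on $j$. Suppose that all counts for earlier blocks are at most $2^{\operatorname{poly}(n)}$. Applying (3) to patterns and then to meets shows that $d^{i+1}_j=2^{\operatorname{poly}(n)}d^i_j$ suffices. There are only $n$ steps, so all counts for $C_j$ are at most $2^{\operatorname{poly}(n)}$ as well. This settles row 3, which has no inner sorts.

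*The inner block.* Let $m_i$ be the largest entry of $d^i$. Let $P_i$ and $Q_i$ bound the number and the size of the patterns for $d^i$. The size of a meet is at most the sum of the sizes of its arguments, so we may take
$$d^{i+1}_{r+1}=2P_i(m_i+Q_i).$$

- In rows 4 and 5, $\Delta$ has no fork and all counters are outer. Lemma B.1 gives $P_i\le2^{\operatorname{poly}(n)}$ and $Q_i=O(m_i)$. Thus $m_{i+1}\le2^{\operatorname{poly}(n)}m_i$.
- In row 2, Lemma B.1 applies to every inner sort. A pattern is given by $2^{\operatorname{poly}(n)}$ bounded choices at outer positions and $2^{\operatorname{poly}(n)}$ patterns of inner sorts. Thus $\log P_i$, $\log Q_i$ and $\log m_{i+1}$ are at most $2^{\operatorname{poly}(n)}\log m_i$.
- In row 1, $P_i$ and $Q_i$ are at most doubly exponential in $O(m_i)$, because the recursion of Definition 5.2 has depth $O(m_i)$ and bounded branching.

Iterating $n$ times gives the stated bounds. ∎

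We can now prove the theorem. The budgets are given by the explicit recurrences above, and every frame in a run has size at most $(n+1)N$.

To test $G\sqsubseteq H$, represent both frames by graphs and explore the pairs of nodes reached along the same position. A generator in $H$ must meet the same generator in $G$. Nodes of $G$ paired with the same hole must unfold to the same scheme, which must be finitary if the hole is marked. These conditions are reachability questions in the graphs and their products. They can be decided in polynomial time, and also in polylogarithmic space.

*Rows 1, 2, 4 and 6.* Execute the universal branches one after another. A run then makes at most $nP^n$ calls, each taking nondeterministic time polynomial in $nN$ and in the length of the recursive description of a pattern. Lemma B.2 and its proof give TOWER, 2-NEXPTIME, NEXPTIME and NP, respectively.

*Row 3.* Each guessed frame and each universally chosen pattern takes $2^{\operatorname{poly}(n)}$ bits, and there are $O(n)$ alternations. This gives AEXP(poly).

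*Row 5.* Here $\Gamma$ has no fork, so each of its components with an internal edge is a cycle of unary generators. Describe a scheme by replacing each maximal run along such a cycle with its length, written in binary or as $\infty$. The description has depth $O(|S|)$ and branching $O(n)$, hence polynomially many nodes. The subtrees along a finite run are distinct, so its length is at most $(n+1)N$.

All frames and patterns therefore have descriptions of polynomial size, which can be enumerated in polynomial space. The underlying graphs can be navigated from these descriptions, so the instance test also takes polynomial space. The recursion has depth at most $n$, which gives PSPACE.

*Sentences without $\operatorname{fin}$.* Count half-open sorts as open. The frames of atoms now need marked holes only for sorts without infinite trees, and meets and quotients preserve this property. Every scheme of such a sort is finitary.

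The proof of Theorem 5.4 required infinite values for unmarked holes only to show that $\theta$ respects marks, and that is now automatic. For a hole of an infinitely generated sort, we may thus take any infinite set of trees with distinct roots. All remaining arguments are unchanged. ∎
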